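# A Structure Theorem for Augmented Forman-Ricci Curvature and the Limits of Curvature-Based Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Forman-Ricci curvature is an inexpensive guide for rewiring the input of a Graph Neural Network (GNN): edges of low curvature are treated as bottlenecks, and triangles are added around them. We determine what a graph looks like once little negative curvature remains. Let $M$ be the total negative triangle-augmented curvature, suitably normalized, of a graph with $m$ edges and maximum degree $\Delta$. We prove that deleting $O(\sqrt{mM})$ edges leaves a disjoint union of thickened paths and cycles, of bandwidth $O(\Delta)$. If the curvature is at least $-K$ on a graph with $n$ vertices, $O(Kn)$ deletions suffice. The constants are absolute, no assumption is made on the degrees, and both bounds are tight. Negative curvature is therefore necessary for expansion at every density, and we derive sharp bounds on conductance and Laplacian eigenvalues. We also show that the least maximum degree at which edge additions can remove all negative curvature is, up to constant factors, the bandwidth of the input. This quantity is NP-hard to approximate within any constant.

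## 1 Introduction

Message-passing GNNs can fail to transmit information between distant nodes (*over-squashing*; Alon and Yahav, 2021), and their node features can become indistinguishable with depth (*over-smoothing*; Li et al., 2018). Curvature-based rewiring addresses both problems by editing the graph near edges of extreme curvature (Topping et al., 2022; Nguyen et al., 2023).

Fesser and Weber (2023) made this approach scalable. Their algorithm AFR-3 uses the augmented Forman curvature $\mathcal{AF}_3$, which depends only on degrees and triangle counts. It adds an edge next to each edge below a lower threshold and removes the edges above an upper threshold. An iterated version continues until no edge violates either threshold. The supporting theory mainly concerns the neighborhoods of single edges, and the authors name a mathematical analysis of rewiring, and of its dependence on graph topology, as future work.

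We study the global question behind the method: *which graphs have little negative $\mathcal{AF}_3$, and how well do they transmit information?* The answer is that they are close to one-dimensional. For example, a connected regular graph with $\mathcal{AF}_3\ge0$ has, up to a constant factor, the largest diameter that its order and degree permit.

| Work | Hypothesis | Exceptional edges allowed | Uniform in the degree | Conclusion |
|---|---|---|---|---|
| Belousov and Makhnev (2007) | regular, constant $\mathcal{AF}_3\ge-2$ | no | yes | small diameter or listed exceptions |
| Gupta et al. (2014) | many triangles | yes | yes | dense clusters hold a constant fraction of the triangles |
| Salez (2022) | Ollivier curvature nearly $\ge0$ | yes | no | not an expander |
| Bai et al. (2026) | Ollivier curvature $\ge0$ | no | no | polynomial growth |
| **This paper** | any graph | yes | yes | sharp distance to one-dimensional graphs |

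*Table 1: Global structure from local curvature or triangle conditions.*

**Related Work.** Forman (2003) defined his curvature on cell complexes and proved Bochner and Myers theorems for it. By Jost and Münch (2021), it is a lower bound for the Ollivier curvature of the unnormalized Laplacian. Non-negative Ollivier curvature excludes sparse expanders (Salez, 2022; Münch and Salez, 2023), allows at most two ends (Hua and Münch, 2025), and forces polynomial growth in bounded degree (Bai et al., 2026). That class contains grids of every dimension, so our conclusion is false for it.

The closest combinatorial results are in the first two rows of Table 1. The condition $k\ge3b_1-3$ of Belousov and Makhnev for edge-regular graphs is exactly $\mathcal{AF}_3\ge-2$. Gupta et al. work under much weaker triangle conditions than ours, and their decomposition retains a constant fraction of the triangles or edges. Ours retains almost all edges when $M=o(m)$.

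Our proof borrows several ideas. Discarding edges of low Jaccard similarity is used by Gupta et al., and near-cliques by Reed (1998). Concavity along geodesics is in the spirit of Laplacian comparison (Münch and Wojciechowski, 2019). The last step resembles the coarse characterization of paths and cycles by Georgakopoulos and Papasoglu (2023).

**Contributions.**

- We prove a structure theorem for $\mathcal{AF}_3$ that holds for all graphs, with optimal dependence on both total and worst-case negative curvature (Theorem 3.1).
- We deduce bounds on eigenvalues, conductance and GNN sensitivity, with constants independent of the degrees (Theorems 3.2 and 3.3).
- We determine the cost of removing all negative curvature from any given graph (Theorem 4.1).

## 2 Background and Notation

Throughout, $G=(V,E)$ is a finite simple graph without isolated vertices. It has $n$ vertices, $m$ edges and maximum degree $\Delta$. We write $B(v)$ for the closed neighborhood of $v$, and $b(v)=|B(v)|$. Symmetric difference is denoted by $\oplus$, and $x^-=\max\{-x,0\}$. The letter $C$ denotes absolute constants.

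### 2.1 Message-Passing Graph Neural Networks

We consider mean aggregation,
$$\mathbf X_u^{k+1}=\phi_k\Big(\frac1{b(u)}\sum_{p\in B(u)}\psi_k(\mathbf X_p^k)\Big),$$
where the maps $\phi_k$ and $\psi_k$ are differentiable, with Lipschitz constants $\alpha>0$ and $\beta>0$.

### 2.2 Discrete Ricci Curvature on Graphs

Let $\triangle(u,v)$ and $\square(u,v)$ count the triangles and quadrangles through an edge $uv$. Then
$$\mathcal{AF}_3(u,v)=4-\deg u-\deg v+3\triangle(u,v)=|B(u)\cap B(v)|-|B(u)\oplus B(v)|,\tag{2.1}$$
and $\mathcal{AF}_4=\mathcal{AF}_3+2\square$. We normalize by
$$\kappa(u,v)=\frac{\mathcal{AF}_3(u,v)}{|B(u)\cup B(v)|}=2\,\frac{|B(u)\cap B(v)|}{|B(u)\cup B(v)|}-1\in[-1,1].$$
Our two measures of negative curvature are
$$M=\sum_{e\in E}\kappa(e)^-,\qquad K=\max_{e\in E}\mathcal{AF}_3(e)^-.$$

### 2.3 Over-smoothing, Over-squashing and Bandwidth

**Over-smoothing.** Linear smoothing rates are measured by the eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ of the unnormalized Laplacian.

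**Over-squashing.** Let $\partial S$ be the number of edges leaving $S$. The conductance $\Phi$ is the minimum of $\partial S/\sum_{v\in S}\deg v$ over nonempty sets with degree sum at most $m$. The normalized sensitivity at depth $k$ is
$$I_k(u,v)=(\alpha\beta)^{-k}\,\big\|\partial\mathbf X_u^k/\partial\mathbf X_v^0\big\|.$$

**Bandwidth.** The bandwidth $\mathrm{bw}(G)$ is the least $w$ for which some bijection $\sigma:V\to\{1,\dots,n\}$ satisfies $|\sigma(u)-\sigma(v)|\le w$ on every edge.

## 3 Characterizing Graphs with Little Negative $\mathcal{AF}_3$

Replace every vertex of a path or cycle by a clique of a fixed size, and join consecutive cliques completely. By (2.1), the result has $\mathcal{AF}_3\ge0$. Our main theorem is a stable converse.

**Theorem 3.1.** *Every graph $G$ has a set $F$ of edges with*
$$|F|\le C\min\{\sqrt{mM},\,Kn\}$$
*and a partition of $V$ into parts, called beads, such that:*

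1. *the bead containing $v$ has at most $Cb(v)$ vertices, for every $v$;*
2. *in $G-F$, every bead is adjacent to at most two other beads.*

*In particular, $\mathrm{bw}(G-F)=O(\Delta)$.*

The proof is in Appendix A.1.1. The bound $\sqrt{mM}$ parallels the $O(\sqrt{gn})$ separator theorem for graphs of genus $g$ (Gilbert et al., 1984), with total negative curvature in place of genus.

If $\mathcal{AF}_3\ge0$, then $F$ is empty, so a connected $G$ has diameter $\Omega(n/\Delta)$. For comparison, every connected $\Delta$-regular graph has diameter at most $3n/\Delta$.

### 3.1 $\mathcal{AF}_3$ and Over-smoothing

A lower curvature bound controls the whole spectrum by that of a thickened cycle.

**Theorem 3.2.** *For every graph and every $1\le j\le n$,*
$$\lambda_j\le C\Big(K+\frac{j^2\Delta^3}{n^2}\Big).$$

See Appendix A.1.2. On a $d$-regular graph, linear mean aggregation multiplies the $j$-th eigenvector by $1-\lambda_j/(d+1)$. So whenever $kK/d$ is below a small absolute constant, there is a space of signals of dimension $\Omega(n/(d\sqrt k))$ that keep half their norm after $k$ layers.

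### 3.2 $\mathcal{AF}_3$ and Over-squashing

The next result needs only average curvature. Let $\pi$ be the probability distribution on $V$ proportional to $b$.

**Theorem 3.3.** *Every graph satisfies*
$$\Phi\le C\Big(\sqrt{M/m}+\Delta^2/m\Big).$$
*Moreover, there is an ordering $\sigma$ of $V$ such that, for every GNN as in Section 2.1, every depth $k$ and every $r>0$,*
$$\sum_u\pi(u)\sum_{v:\,|\sigma(u)-\sigma(v)|>r}I_k(u,v)\le Ck\Big(\sqrt{M/m}+\Delta^2/r^2\Big).$$

See Appendix A.1.3. Thus at depths $k\ll\sqrt{m/M}$, a typical node has little total sensitivity to the inputs outside a set of $O(\Delta\sqrt k)$ nodes.

## 4 Consequences for $\mathcal{AF}_3$-based Rewiring

### 4.1 The cost of removing negative curvature

Let $\mathrm{cost}(G)$ be the least maximum degree of a graph that is obtained from $G$ by adding edges and has $\mathcal{AF}_3\ge0$ everywhere.

**Theorem 4.1.** *For every graph,*
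$$\mathrm{bw}(G)/C\le\mathrm{cost}(G)<3\,\mathrm{bw}(G).$$
*It is NP-hard to approximate $\mathrm{cost}(G)$ within any constant factor.*

See Appendix A.1.4. The cost is $\Theta(\sqrt n)$ for a square grid and $\Theta(n)$ for a bounded-degree expander.

### 4.2 Curvature thresholds

The results of Section 3 apply to the output of any rewiring procedure, whatever edges it adds or removes. Suppose iterated AFR-3 stops with lower threshold $-K_0\le0$. Then its output satisfies
$$\lambda_2\le C(K_0+\Delta^3/n^2).$$
If $\Delta=o(n)$, an output with $\lambda_2=\Omega(\Delta)$ therefore requires $K_0=\Omega(\Delta)$. This is within a constant factor of the most negative curvature possible.

Tolerating a few exceptional edges does not avoid the obstruction. By Theorem 3.3, a graph with $\Phi\ge2C\Delta^2/m$ has $M/m\ge(\Phi/2C)^2$. At least this fraction of its edges are negatively curved.

## 5 Examples

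The following family shows that our bounds have the right order. Both propositions are proved in Appendix A.1.5.

**Proposition 5.1.** *For all integers $1\le a\le c$ there are arbitrarily large graphs with*
$$\Delta=\Theta(c),\quad m=\Theta(cn),\quad K=a,\quad M/m=\Theta(a^2/c^2),\quad\lambda_2=\Omega(a),\quad\Phi=\Omega(a/c).$$
*Reducing their bandwidth to $O(\Delta)$ requires $\Omega(an)$ edge deletions. Here both $Kn$ and $\sqrt{mM}$ are $\Theta(an)$.*

The remaining terms, $\Delta^2/m$ and $j^2\Delta^3/n^2$ for $2\le j\le n/\Delta$, are attained up to constants by thickened cycles.

The structure theorem also depends on the exact form of $\mathcal{AF}_3$.

**Proposition 5.2.** *For every $\varepsilon>0$ there is a family of bounded-degree expanders with $\mathcal{AF}_3+\varepsilon\triangle>0$ on every edge. There is also such a family with $\mathcal{AF}_4>0$ on every edge.*

## 6 Discussion

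An edge of low $\mathcal{AF}_3$ may be a bottleneck, but a large graph with no bottlenecks must have many such edges. Eliminating negative $\mathcal{AF}_3$ is therefore incompatible with good global information flow, unless the graph is made very dense. Forman's coefficient $3$ is critical for this phenomenon, since any larger coefficient admits positively curved expanders. Proposition 5.2 also separates $\mathcal{AF}_3$ from $\mathcal{AF}_4$, although Fesser and Weber found the two to be strongly correlated on many datasets.

## 7 Limitations

The absolute constants from our proof are very large, so the results are asymptotic. Theorem 3.1 is informative only when $M/m$ or $Kn/m$ is small. Our results do not address test accuracy, and they do not rule out gains from a small number of curvature-guided edits.

## A Appendix

### A.1 Proofs of the results in the main text

#### A.1.1 Theorem 3.1

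We pass to a subgraph $H$ on which negative curvature is small. Along a long geodesic of $H$, either there is a cheap cut or the geodesic has no side branches. We make the cheap cuts and partition what remains. The proof uses five lemmas from Appendix A.2, which depend only on the following definitions.

**Budget.** Write $\mathcal{AF}=\mathcal{AF}_3$, and set $\mathcal{AF}(x,x)=b(x)$, in agreement with the last expression in (2.1). Let $\operatorname{def}(v)=\sum_{u\sim v}\kappa(u,v)^-$. Fix one of the two tolerance functions
$$\tau(v)=K\qquad\text{or}\qquad\tau(v)=\sqrt{M/m}\;b(v),$$
and put
$$W=\sum_v\tau(v)+\sum_{v:\,\operatorname{def}(v)>\tau(v)}b(v).$$
In the first case $\operatorname{def}(v)\le K$ for all $v$, so $W=Kn$. In the second, $\sum b(v)\le4m$ and $\sum\operatorname{def}(v)=2M$ give $W\le6\sqrt{mM}$. It suffices to find $F$ with $|F|=O(W)$.

**Good vertices.** Let $\operatorname{vol}Z=\sum_{v\in Z}b(v)$. Let $e(P,Q)$ count the edges of $G$ between disjoint sets, and put
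$$D(P)=\sum_{u\in P}|B(u)\oplus P|\ \ge\ \partial P.$$

An edge $uv$ is *tame* if $\kappa(u,v)\ge-1/50$. Equivalently, $|B(u)\cap B(v)|\ge0.49\,|B(u)\cup B(v)|$. Across a tame edge, $b$ and $\tau$ change by a factor of at most $2.05$, and $\mathcal{AF}(u,v)\ge-0.041\min\{b(u),b(v)\}$.

Let $T(x)$ consist of $x$ and its neighbors along tame edges. Call $x$ *good* if $\operatorname{def}(x)\le\tau(x)\le b(x)/5000$. For good $x$,
$$|B(x)\setminus T(x)|\le50\tau(x)\le\frac{b(x)}{100},\qquad\sum_{u\in T(x)}\mathcal{AF}(x,u)^-\le3\tau(x)b(x),\tag{A.1}$$
and hence
$$|B(u)\cap T(x)|\ge0.48\max\{b(u),b(x)\}\quad\text{for }u\in T(x).\tag{A.2}$$

**Splits.** A *split* of a good vertex $x$ is a partition $T(x)=P\sqcup Q$ with $|P|,|Q|\ge b(x)/20$. Splits exist because $|T(x)|\ge\max\{2,0.99b(x)\}$. Let $\mu(x)$ be the minimum of $e(P,Q)$ over all splits. Then $0<\mu(x)\le b(x)^2$.

A set $Z$ *reaches* $x$ if $|T(x)\cap Z|\ge b(x)/4$. It *covers* $x$ if $|T(x)\setminus Z|<b(x)/20$. We use two facts repeatedly.

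- If $Z$ covers $x$, it reaches every good $y\in T(x)$, by (A.1) and (A.2).
- If $Z$ reaches $x$ without covering it, then $(T(x)\cap Z,\ T(x)\setminus Z)$ is a split.

**The graph $H$.** The vertices of $H$ are the good $x$ with $\mu(x)>\tau(x)b(x)$. Its edges are the tame edges between them. From now on, distances $d(\cdot,\cdot)$ are measured in $H$, and $N(v)$ is the closed neighborhood in $H$. The quantities $B,b,e,\partial,D$ still refer to $G$. Define
$$\operatorname{err}_r(v)=\max\{\tau(u)+|B(u)\setminus N(u)|:\ d(u,v)\le r\}.$$

Lemma 4 fixes two absolute constants $L$ and $C_1$. A vertex $y$ of $H$ is *narrow* if
$$\partial T(y)\le C_1\operatorname{err}_{2L}(y)\,b(y).$$
Put $\ell=L+2$, $R=100\ell$, $\rho=4R$ and $\rho'=\rho+2+2L$.

**Step 1: passing to $H$ costs $O(W)$.** The vertices that are not good have volume $O(W)$. By Lemma 2, each $T(u)$ contains $O(\tau(u))$ good vertices outside $H$. Summing over $u$ counts each such vertex $x$ exactly $|T(x)|\ge0.99b(x)$ times. Hence $\operatorname{vol}(V\setminus V(H))=O(W)$. With (A.1), this gives $|E\setminus E(H)|=O(W)$.

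For fixed $r$, the number $\operatorname{err}_r(v)$ is at most $O_r(\tau(v))$ plus the number of $w\notin V(H)$ with $d(v,T(w)\cap V(H))\le r$. By Lemma 3, each $w$ is counted for $O_r(b(w))$ vertices $v$. Therefore
$$\sum_{v\in V(H)}\operatorname{err}_r(v)=O_r(W).\tag{A.3}$$

**Step 2: the set $F$.** Let $C_0$ be the constant of Lemma 1, and set
$$\Lambda=3^{\rho+2}\max\{4(\rho+1),\ (1+C_0)^\rho C_1\}.$$
Call $x\in V(H)$ *thin* if $\mu(x)\le\Lambda\operatorname{err}_{\rho'}(x)b(x)$.

For $u\in V(H)$, Lemma 2 shows that $T(u)$ contains $O(\operatorname{err}_{\rho'+1}(u))$ thin vertices. For any other $u$, it contains at most $b(u)$. Summing over $u$ and using (A.3), the thin vertices have volume $O(W)$.

Delete them from $H$ to obtain $H'$, and put $F=E\setminus E(H')$. Then $|F|=O(W)$. Each vertex outside $H'$ forms its own bead.

**Step 3: components near a narrow vertex.** Suppose that $x\in V(H')$ is within distance $\rho$ of a narrow vertex $y$. Take a path $y=y_0,\dots,y_r=x$ in $H$ with $r\le\rho$.

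Start with $Z=T(y)$. For $i=1,\dots,r$, add $T(y_i)$ to $Z$ if $Z$ does not yet cover $y_i$. At each addition $Z$ induces a split of $y_i$, so by Lemma 1 its boundary grows by a factor of at most $1+C_0$. The final set covers $x$, lies in $\bigcup_iT(y_i)$, and satisfies
$$\partial Z\le(1+C_0)^\rho C_1\operatorname{err}_{2L}(y)b(y).$$
Since $x$ is not thin, $\operatorname{err}_{\rho'}(x)<b(x)/\Lambda$. Hence $|Z\setminus V(H)|<(\rho+1)b(x)/\Lambda$.

Suppose that $Z$ reaches $x'\in V(H')$. Then $T(x')$ meets some $T(y_i)$, so $b(x),b(y)\le3^{\rho+2}b(x')$. By the choice of $\Lambda$, the set $T(x')\cap Z$ contains a vertex of $H$. Thus $d(x',y)\le\rho+2$, and
$$\partial Z\le\Lambda\operatorname{err}_{\rho'}(x')b(x')<\mu(x').$$
So $Z$ cannot induce a split of $x'$, and must cover it.

By induction along paths, $Z$ covers the entire $H'$-component of $x$, and this component lies within distance $\rho+2$ of $y$. We make it one bead. Lemma 3 gives the required size bound, and the bead has no neighbors in $G-F$.

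**Step 4: the other components.** Let $U$ be the union of the remaining components of $H'$. No narrow vertex is within distance $4R$ of $U$.

Choose a maximal set of *centers* in $H$ at pairwise distances greater than $R$. Assign each vertex of $H$ to a nearest center. This partitions $V(H)$ into cells, each within distance $R$ of its center. The remaining beads are the nonempty intersections of cells with $U$. Lemma 3 bounds their sizes.

It remains to show that a cell meeting $U$ is adjacent in $H$ to at most two other cells. Suppose that such a cell, with center $o$, is adjacent to cells with distinct centers $p_1,p_2,p_3$. Then it contains vertices $x_1,x_2,x_3$ with
$$d(x_i,o)\le d(x_i,p_i)\le d(x_i,o)+2.$$
Lemma 5 applies at $o$ and at each $x_i$. Put $A=20\ell$.

Apply it at $o$ to $x_1,x_2,x_3$. After relabeling, with $r=d(o,x_1)$ and $t=d(x_1,x_2)$, we have
$$d(o,x_2)\ge r+t-A.$$
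Also $r>R/2-1$, because $d(o,p_1)>R$.

Next apply it at $x_1$ to $o,p_1,x_2$. The centers $o,p_1$ are not aligned, since $R>A+2$. So $x_2$ is aligned with some $p\in\{o,p_1\}$, and
$$r+t-A\le d(o,x_2)\le d(p,x_2)\le|r-t|+2+A.$$
Thus $\min\{r,t\}\le A+1$, which forces $t\le A+1$.

The distances from $x_1$ to $o,p_1,p_2$ now all lie in $[r,r+2A+4]$. By Lemma 5, two of these centers are within distance $3A+4<R$, a contradiction.

This proves properties 1 and 2. The beads form a union of paths and cycles, so they can be ordered with adjacent beads at most two places apart. Hence $\mathrm{bw}(G-F)=O(\Delta)$. $\square$

#### A.1.2 Theorem 3.2

For $j>n/2$, use $\lambda_j\le2\Delta$. Otherwise, take $F$ and an ordering from Theorem 3.1. Choose $2j$ disjoint intervals of length $t=\lfloor n/(2j)\rfloor$. At least $j$ of them each meet at most $2|F|/j$ edges of $F$.

On such an interval, let $f$ equal $\min\{i,t+1-i\}$ at the $i$-th position, and let it vanish elsewhere. Then $\|f\|^2=\Omega(t^3)$, and
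$$\sum_{uv\in E}(f(u)-f(v))^2=O\big(t\Delta\cdot\Delta^2+t^2|F|/j\big).$$
So $f$ has Rayleigh quotient $O(j^2\Delta^3/n^2+K)$. These $j$ functions have disjoint supports, so on their span the Rayleigh quotient is at most twice their largest one. The min-max principle concludes. $\square$

#### A.1.3 Theorem 3.3

Take $F$ and an ordering $\sigma$ from Theorem 3.1. Some initial segment has degree sum within $\Delta/2\le m/2$ of $m$. Its boundary is at most $|F|+O(\Delta^2)$, which gives the conductance bound.

Let $\mathsf P(u,v)=1/b(u)$ for $v\in B(u)$. The chain rule gives $I_k\le\mathsf P^k$ entrywise. The walk $\mathsf P$ started from $\pi$ uses an edge of $F$ within $k$ steps with probability at most $k|F|/m$.

Let $(Y_i)$ be the walk that stays put instead of crossing $F$. It is also reversible with respect to $\pi$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, spectral decomposition gives the Markov type inequality (Ball, 1992)
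$$\mathbb E\,(\sigma(Y_k)-\sigma(Y_0))^2\le k\,\mathbb E\,(\sigma(Y_1)-\sigma(Y_0))^2=O(k\Delta^2).$$
Markov's inequality finishes the proof. $\square$

#### A.1.4 Theorem 4.1

If $G'\supseteq G$ has $\mathcal{AF}_3\ge0$, Theorem 3.1 gives $\mathrm{bw}(G)\le\mathrm{bw}(G')=O(\Delta(G'))$.

Conversely, cut an optimal ordering into blocks of size $w=\mathrm{bw}(G)$, with the last possibly smaller. Join all pairs in equal or consecutive blocks. The resulting graph contains $G$ and has maximum degree less than $3w$. Edges inside a block have positive curvature. If the block sizes are $s_i$, extended by zero, an edge between blocks $i$ and $i+1$ has curvature $s_i+s_{i+1}-s_{i-1}-s_{i+2}\ge0$.

Hardness follows because bandwidth is NP-hard to approximate within any constant factor (Dubey et al., 2011). $\square$

#### A.1.5 Propositions 5.1 and 5.2

Subdivide every edge of a cubic expander on $\nu$ vertices once. The subdivided graph has second Laplacian eigenvalue $\lambda'=\Omega(1)$. Replace the original vertices by $c$-cliques and the subdivision vertices by $a$-cliques. Join adjacent cliques completely.

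Then $n=\Theta(\nu c)$ and $m=\Theta(\nu c^2)$. Edges inside cliques have positive curvature. The other $3\nu ac$ edges have $\mathcal{AF}_3=-a$ and $\kappa=-a/(2c+3a)$. So $K=a$ and $M=\Theta(\nu a^2)$.

A function supported on one clique and summing to zero is an eigenvector with eigenvalue at least $c$. A function $f$ that is constant on cliques has Dirichlet energy at least
$$ac\,\lambda'\min_t\sum_{\text{cliques}}(f-t)^2\ \ge\ a\lambda'\min_t\sum_v(f(v)-t)^2.$$
Hence $\lambda_2=\Omega(a)$, and $\partial S=\Omega(a|S|)$ whenever $|S|\le n/2$. This gives $\Phi=\Omega(a/c)$. The middle cut of any ordering has $\Omega(an)$ edges, and only $O(\Delta^2)$ of them have length $O(\Delta)$. Proposition 5.1 follows for large $\nu$.

Taking $a=1$ and $c>1+1/\varepsilon$ proves the first part of Proposition 5.2, since each negative edge lies in $c-1$ triangles. For the second part, replace each vertex of a triangle-free cubic expander by two nonadjacent copies, and each edge by a $K_{2,2}$. This is a $6$-regular expander in which every edge lies in at least nine chordless quadrangles. Thus $\mathcal{AF}_4\ge10$. $\square$

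### A.2 Additional theoretical results

#### A.2.1 Lemma 1

**Lemma 1.** *If $(P,Q)$ is a split of a good vertex $x$, then*
$$D(P)+D(Q)+b(x)\big||P|-|Q|\big|=O\big(e(P,Q)+\tau(x)b(x)\big).$$
*In particular, for $x\in V(H)$ the left side is at most $C_0\,e(P,Q)$, where $C_0\ge1$ is absolute.*

*Proof.* Write $b=b(x)$ and $\tau=\tau(x)$. For $u\in P$, we have $\mathcal{AF}(x,u)=3|B(u)\cap B(x)|-b(u)-b$. Using (A.1) and $b\ge|P|+|Q|$,
$$\mathcal{AF}(x,u)\le|P|-|Q|-|B(u)\oplus P|+3|B(u)\cap Q|+150\tau.$$
Average over $u\in P$ and use (A.1) again. With $g=20(3e(P,Q)+153\tau b)/b$, this gives
$$D(P)/|P|\le|P|-|Q|+g.$$
The same holds with $P$ and $Q$ exchanged. Hence $\big||P|-|Q|\big|\le g$ and $D(P)+D(Q)\le2gb$. For $x\in V(H)$, we have $\tau b<e(P,Q)$. $\square$

#### A.2.2 Lemma 2

**Lemma 2.** *For every $u\in V$ and $t\ge0$, the set $X$ of good $x\in T(u)$ with $\tau(x)+\mu(x)/b(x)\le t$ has size $O(t)$.*

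*Proof.* Assume $X\ne\emptyset$. By (A.2), each $x\in X$ has a part $P_x$ of a minimizing split with $|P_x\cap B(u)|\ge0.24b(u)$. Cauchy–Schwarz gives
$$\sum_{x,x'\in X}|P_x\cap P_{x'}|\ge0.24^2|X|^2b(u).$$
By symmetry, some $x\in X$ satisfies
$$\sum_{x'\in X:\ b(x')\ge b(x)}|P_x\cap P_{x'}|=\Omega(|X|b(u)).$$

Consider an $x'$ in this sum. If $x'\notin P_x$, it has at least $|P_x\cap P_{x'}|$ neighbors in $P_x$. If $x'\in P_x$, it has at least
$$b(x')-|P_x|\ge b(x)/20\ge|P_x\cap P_{x'}|/20$$
neighbors outside $P_x$. Each edge is counted at most twice, so $\partial P_x=\Omega(|X|b(u))$. Lemma 1 gives $\partial P_x=O(t\,b(u))$. $\square$

#### A.2.3 Lemma 3

**Lemma 3.** *For every $w\in V$, only $O_r(b(w))$ vertices of $H$ lie within distance $r$ of $T(w)\cap V(H)$.*

*Proof.* The lemma follows from this claim.

> **Claim.** For every $Z\subseteq V$ there is a set $Z'$ of volume $O(\operatorname{vol}Z)$ that covers every vertex of $H$ reached by $Z$.

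Indeed, the set $\{z\in B(w):b(z)\le5b(w)\}$ has volume at most $5b(w)^2$. By (A.2) it reaches all of $T(w)\cap V(H)$. Applying the claim $r+1$ times gives a set $Z^*$ of volume $O_r(b(w)^2)$ that covers every vertex $y$ in question. Each such $y$ has $|B(y)\cap Z^*|=\Omega_r(b(w))$, and these numbers sum to at most $\operatorname{vol}Z^*$.

To prove the claim, put $\gamma=10^{-4}$ and $\delta=\gamma/(20C_0)$. Call $x\in V(H)$ *pinched* if $\mu(x)\le\delta b(x)^2$.

*Vertices that are not pinched.* Enlarge $Z$ by adding all $v$ with $|B(v)\cap Z|\ge\delta b(v)/5$. This multiplies the volume by at most $1+5/\delta$.

Suppose that $x$ is not pinched, and is reached but not covered. Then more than $\delta b(x)^2$ edges join $T(x)\cap Z$ to $T(x)\setminus Z$. So at least $\delta b(x)/2$ vertices of $T(x)\setminus Z$ have at least $\delta b(x)/2$ neighbors in $Z$, and all of them are added. After $\lceil2/\delta\rceil$ rounds we obtain a set $Z_1$ of volume $O(\operatorname{vol}Z)$ that covers every such $x$.

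*Pinched vertices.* Here $Z$ again denotes the original set. Fix a minimizing split of each pinched $x$, and call its parts *halves*. By Lemma 1, a half $S$ of $x$ satisfies
$$0.49b(x)\le|S|\le0.51b(x),\qquad D(S)\le\gamma|S|^2/4.$$
In particular, at least $99\%$ of the vertices $u\in S$ are *typical*, meaning that $|B(u)\oplus S|\le|S|/100$.

For two halves, summing the triangle inequality over $u\in S\cap S'$ gives
$$|S\cap S'|\cdot|S\oplus S'|\le D(S)+D(S').$$
The two factors sum to at least $\max\{|S|,|S'|\}$, so one of them is at most $\gamma\max\{|S|,|S'|\}$. Thus any two halves are either nearly disjoint or nearly equal in this sense. It follows that near equality is an equivalence relation. Call its classes *sites*.

A vertex $q$ is *attached* to a site if some member $S$ of the site has $|B(q)\cap S|\ge0.4b(q)$ and $|S|\le2b(q)$. Each vertex is attached to at most two sites, because $1.2-6\gamma>1$. Typical vertices of a half are attached to its site.

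Two sites are *linked* if they contain the two halves of one pinched vertex. We show that each site is linked to at most $42C_0$ others.

Let $x_1,\dots,x_s$ have halves $(P_i,Q_i)$, with all $P_i$ in one site and the $Q_i$ in distinct sites. Order them so that $\mu(x_1)$ is smallest, and put
$$Y=P_1\cup\{v:|B(v)\cap P_1|\ge b(v)/20\}.$$
Then $\partial Y\le21\,\partial P_1\le21C_0\,\mu(x_1)$.

We have $|P_1\oplus P_i|\le|Q_i|/1000$. A typical vertex $q$ of $Q_i$ outside $P_1$ therefore has $|B(q)\cap P_1|\le0.011|Q_i|<b(q)/20$, so $q\notin Y$. Thus $Y$ induces a split of $x_i$, and at least $\mu(x_1)$ edges join $Y$ to $T(x_i)\setminus Y$.

Every $q\in T(x_i)\setminus Y$ satisfies $|Q_i|\le2b(q)$ and, by (A.2),
$$|B(q)\cap Q_i|\ge0.48b(q)-b(q)/20-|Q_i|/1000\ge0.4b(q).$$
So $q$ is attached to the site of $Q_i$. Each edge leaving $Y$ is therefore counted for at most two indices $i$. Hence $s\mu(x_1)\le2\,\partial Y$, and $s\le42C_0$.

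Call a site *active* if it has a member $S$ with $|S\cap Z|\ge|S|/5$, and choose one such $S$ for each active site. At least $|S|/6$ typical vertices of $S$ lie in $Z$. Each of them has $b\ge0.99|S|$ and is attached to at most two sites. So $\sum|S|^2=O(\operatorname{vol}Z)$ over the active sites.

Let $Z'$ be the union of $Z_1$ with one member of each site that is active or linked to an active site. Every half $S$ has volume at most $5|S|^2$, and linked sites have members of comparable size. Hence $\operatorname{vol}Z'=O(\operatorname{vol}Z)$.

Finally, a pinched vertex reached by $Z$ has a half in an active site. Both of its halves are nearly equal to subsets of $Z'$, so it is covered. $\square$

#### A.2.4 Lemma 4

A shortest path in $H$ is *optimal* if it minimizes the sum of $\mathcal{AF}^-$ over its edges among all shortest paths with the same ends. Subpaths of optimal paths are optimal.

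**Lemma 4.** *The constants $L$ and $C_1$ can be chosen so that the following holds. If $v_{-L},\dots,v_L$ is an optimal path with no narrow vertex, then every vertex within distance $3$ of $v_0$ is within distance $2$ of the path.*

*Proof.* Let $L=4h$, where $h\ge100$ is a large integer. In this proof, implied constants do not depend on $L$ or $C_1$. Write
$$\varepsilon=\operatorname{err}_L(v_0),\qquad b=b(v_0),\qquad B_j=B(v_j),\qquad N_j=N(v_j).$$
Define the *layers* $S_j=N_{j-1}\cap N_{j+1}$, with sizes $s_j\ge1$. They are pairwise disjoint because the path is shortest.

For any path $u,x,y$ in any graph, (2.1) gives
$$\begin{aligned}\mathcal{AF}(u,x)+\mathcal{AF}(x,y)={}&2|B(u)\cap B(x)\cap B(y)|-2|B(x)\setminus(B(u)\cup B(y))|\\&-|B(u)\setminus B(x)|-|B(y)\setminus B(x)|.\end{aligned}\tag{A.4}$$
Let $f$ denote the curvature (2.1) computed in $H$. On edges whose ends are within distance $L$ of $v_0$, we have $f\ge\mathcal{AF}-6\varepsilon$. Put $f_j=f(v_j,v_{j+1})$.

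*(a) Curvature along the path.* Let $-L<j<L-1$. Applying (A.4) to the tame path $v_j,v_{j+1},v_{j+2}$ gives
$$|B_j\setminus B_{j+1}|\le2|B_j\cap B_{j+2}|+0.13|B_j|.$$
Also $0.49|B_j|\le|B_{j-1}\cap B_j|\le|B_{j-1}\cap B_{j+1}|+|B_j\setminus B_{j+1}|$. Together these yield $0.36|B_j|\le s_j+2s_{j+1}+6\varepsilon$, so
$$\max\{s_j,s_{j+1}\}\ge0.12|B_j|-2\varepsilon.\tag{A.5}$$

We claim that
$$f_j\ge-O(\varepsilon).\tag{A.6}$$
If $\varepsilon>|B_j|/100$, this follows from tameness. Otherwise, $s_i\ge|B_j|/10$ for some $i\in\{j,j+1\}$. Any $w\in S_i$ may replace $v_i$ in the path. So optimality and (A.1) give
$$\mathcal{AF}(v_j,v_{j+1})^-\le\frac1{s_i}\sum_{w\in S_i}\big(\mathcal{AF}(v_{i-1},w)^-+\mathcal{AF}(w,v_{i+1})^-\big)=O(\varepsilon).$$

*(b) A second-difference formula.* For $|j|\le L-3$, put
$$c_j=2s_j-s_{j-2}-s_{j+2},\qquad A_j=(N_{j-1}\cup N_{j+1})\setminus(S_{j-2}\cup S_{j+2}).$$
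If $w\in S_j$, then $N(w)$ misses $S_{j\pm2}$, since otherwise the path could be shortened. Thus (A.4) in $H$ reads
$$c_j-f(v_{j-1},w)-f(w,v_{j+1})=|A_j\setminus N(w)|+3|S_j\setminus N(w)|+2|N(w)\setminus A_j|.$$
Since $S_j\subseteq A_j$,
$$|N(w)\oplus A_j|\ \le\ c_j-f(v_{j-1},w)-f(w,v_{j+1})\ \le\ 4|N(w)\oplus A_j|.\tag{A.7}$$
Taking $w=v_j$ and using (A.6) shows that $c_j\ge-O(\varepsilon)$.

Let $a=s_p$ be the smallest $s_j$ with $|j|\le20$, and put $\xi=a/L+L\varepsilon$. We have
$$\sum_{|i|<h}(h-|i|)\,c_{p+2i}=2s_p-s_{p-2h}-s_{p+2h}\le2a.$$
Consequently $c_j\le O(\xi)$ for all $|j|\le40$ with $j\equiv p\pmod2$. For these $j$, (A.6) and (A.7) bound each of $f_{j-1}$, $f_j$ and $|N_j\oplus A_j|$ above by $O(\xi)$.

*(c) Both parities.* The *pattern* of $z\in V(H)$ is $\{j:z\in N_j\}$. It has diameter at most $2$. Call $z$ *regular* if its pattern is empty or consists of three consecutive integers. The sets $N_j$, $A_j$ and $S_{j-1}\cup S_j\cup S_{j+1}$ contain the same regular vertices.

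An irregular vertex lies in $N_j\oplus A_j$ for one $j$ of each parity:

| Pattern | Values of $j$ |
|---|---|
| $\{i\}$ | $i-1,\ i$ |
| $\{i,i+1\}$ | $i-1,\ i+2$ |
| $\{i,i+2\}$ | $i,\ i+1$ |

By (b), only $O(\xi)$ irregular vertices have a pattern meeting $[-30,30]$. The right inequality of (A.7), with $w=v_j$, now gives $c_j\le O(\xi)$ for all $|j|\le25$.

Sum the left inequality of (A.7) over $w\in S_j$. Use (A.1) at $v_{j\pm1}$, together with $s_j=O(b)$ and $|B(w)\setminus N(w)|\le\varepsilon$. We obtain
$$\sum_{w\in S_j}\big|B(w)\oplus(S_{j-1}\cup S_j\cup S_{j+1})\big|=O(\xi b)\qquad(|j|\le25).\tag{A.8}$$

*(d) A small layer gives a narrow vertex.* Suppose that $a<L^2\varepsilon$. From $c_p\ge-O(\varepsilon)$ we get $s_{p+2}=O(a+\varepsilon)$. By (A.8), $\partial S_{p+1}=O((a+\xi)b)$.

The sets $T(v_{p+1})$ and $S_{p+1}$ differ in $O(a+\xi)$ vertices, each of degree $O(b)$. Hence $\partial T(v_{p+1})=O(L^2\varepsilon b)$. Since $\varepsilon\le\operatorname{err}_{2L}(v_{p+1})$, this makes $v_{p+1}$ narrow when $C_1$ is a sufficiently large multiple of $L^2$.

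We may therefore assume that $a\ge L^2\varepsilon$. Then
$$\varepsilon\le\xi\le2a/L=O(b/L).$$

*(e) There are no side branches.* Let $Y=\bigcup_{|j|\le10}S_j$. We show that $Y$ covers every $x$ with $d(x,v_0)\le3$.

It covers $v_0$ for large $L$, because $|T(v_0)\setminus Y|=O(\xi)$. If the assertion fails, take a nearest uncovered $x$. It is reached by $Y$, so $P=T(x)\cap Y$ and $Q=T(x)\setminus Y$ form a split.

The layers $S_{\pm10}$ miss $N(x)$, so they contain at most $\varepsilon$ vertices of $P$, each of degree $O(b)$. Edges from the other layers to $Q$ are counted in (A.8). Thus $e(P,Q)=O(\xi b)$, and Lemma 1 gives
$$\partial P=O(\xi b).$$

Now let $\theta_j=|P\cap S_j|/s_j$. Since $|P|=\Omega(b)$, some $\theta_j$ with $|j|\le10$ is $\Omega(1)$. Also $\theta_{11}=0$. So $\theta_j-\theta_{j+1}=\Omega(1)$ for some $|j|\le10$.

By (A.5), $s_js_{j+1}=\Omega(ab)$. The number of pairs in $(P\cap S_j)\times(S_{j+1}\setminus P)$ is therefore
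$$\theta_j(1-\theta_{j+1})s_js_{j+1}=\Omega(ab).$$
By (A.8), all but $O(\xi b)$ of these pairs are edges leaving $P$. Hence $ab=O(\xi b)=O(ab/L)$, which is false for a sufficiently large absolute $L$.

So every such $x$ is covered, and $|T(x)\cap Y|>0.9b(x)>\varepsilon$. Thus $N(x)$ meets $Y$, and $x$ is within distance $2$ of the path. $\square$

#### A.2.5 Lemma 5

Call two vertices $y,y'$ *aligned at $o$* if $d(y,y')\le|d(o,y)-d(o,y')|+20\ell$.

**Lemma 5.** *Suppose that no narrow vertex lies within distance $2R$ of $o$. Then among any three vertices $y_1,y_2,y_3$ within distance $2R$ of $o$, two are aligned at $o$.*

*Proof.* Lemma 4 gives a trapping property for any optimal path $\Gamma$ without narrow vertices. If $z$ is within distance $2$ of $\Gamma$ and farther than $\ell$ from both its ends, then every neighbor of $z$ in $H$ is within distance $2$ of $\Gamma$.

Suppose that no pair is aligned. Then $d(o,y_i)>10\ell$ for each $i$, by the triangle inequality. Let $\Gamma_i$ be an optimal path from $o$ to $y_i$. We first note:

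$(*)$ For $i\ne j$, no vertex of $\Gamma_j$ farther than $\ell$ from $o$ is within distance $2$ of $\Gamma_i$.

Otherwise, follow $\Gamma_j$ onward from such a vertex. By trapping, either $y_j$ is within distance $2$ of $\Gamma_i$, or $\Gamma_j$ passes within distance $\ell$ of $y_i$. In both cases $y_i$ and $y_j$ are aligned.

Let $z_i\in\Gamma_i$ be at distance $3\ell$ from $o$, and let $\Gamma$ be an optimal path from $z_1$ to $z_2$. It stays within distance $6\ell$ of $o$, so it stays farther than $\ell$ from $y_1$. By $(*)$, it leaves the $2$-neighborhood of $\Gamma_1$. Trapping then shows that it contains a vertex $w$ with $d(w,o)\le\ell$.

Walk from $w$ to $o$ along a shortest path, and then follow $\Gamma_3$ to $y_3$. This walk leaves the $2$-neighborhood of $\Gamma$, so it comes within distance $\ell$ of $z_i$ for some $i\in\{1,2\}$. This cannot happen between $w$ and $o$. So it happens at a vertex $z\in\Gamma_3$.

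A shortest path from $z_i$ to $z$ stays at distance between $2\ell$ and $4\ell$ from $o$. By trapping, $z$ is within distance $2$ of $\Gamma_i$. This contradicts $(*)$. $\square$
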